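# The sharp step-size range and the worst-case complexity of an inertial hybrid projection method for split common fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Tan and Li proposed an inertial hybrid projection algorithm for split common fixed point problems with demicontractive mappings. Its self-adaptive step-size contains a factor $\sigma_n\in(0,1)$. We determine how far this range extends under their standing assumptions. If $T$ bounds the squared norm of the suitably weighted linear operator, then convergence holds for all problems and all bounded inertial sequences exactly when $\liminf\sigma_n\le\sigma_*=2/(1+\min\{T,1\})$. For constant parameters and nonnegative inertia, the worst-case number of iterations needed to reach residual $\varepsilon$ has order $\varepsilon^{-2}$ below $\sigma_*$. At $\sigma_*$ it has order $\varepsilon^{-4}$ if $T\ge1$ and $\varepsilon^{-6}$ if $T<1$. We find the exact leading constants, except in the quartic case with inertia, where our bounds differ by a factor of three. For split feasibility problems in the quartic case without inertia, two lines in the plane are asymptotically the worst instances, and the constant is $0.0406\ldots$.

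**KEYWORDS** demicontractive mapping, hybrid projection method, lower complexity bound, self-adaptive step-size, split common fixed point problem

**MSC CLASSIFICATION** 47H09; 47J25; 65K15; 90C60

## 1 | INTRODUCTION

Let $\mathcal H$ be a real Hilbert space. A mapping $K:\mathcal H\to\mathcal H$ with nonempty fixed point set $F(K)$ is demicontractive with coefficient $\eta<1$ when
$$\langle z-Kz,z-q\rangle\ge\tfrac{1-\eta}{2}\|z-Kz\|^2,\qquad\forall z\in\mathcal H,\ q\in F(K).$$
Given demicontractive mappings $K$ on $\mathcal H_1$ and $S$ on $\mathcal H_2$ with coefficients $\eta_1,\eta_2$, and a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$, the split common fixed point problem of Censor and Segal [1] asks for a point of
$$\Omega=\{z\in F(K):Az\in F(S)\}.\tag{1}$$
For metric projections $K=P_C$ and $S=P_Q$, where we always take $\eta_1=\eta_2=-1$, this is the split feasibility problem of Censor and Elfving [2].

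The hybrid projection method goes back to Haugazeau [3]; see also Bauschke and Combettes [4] and Nakajo and Takahashi [5]. Zhou, Tan and Li [6] combined it with the search direction of Wang [7] and the inertial step of Alvarez and Attouch [8]:
$$\begin{cases}w_n=z_n+\vartheta_n(z_n-z_{n-1}),\\ u_n=w_n-\mu_n[(I-K)w_n+A^*(I-S)Aw_n],\\ C_n=\{u:\|u_n-u\|^2\le\|w_n-u\|^2-\mu_n\theta_n\},\\ Q_n=\{u:\langle z_n-z_1,z_n-u\rangle\le0\},\\ z_{n+1}=P_{C_n\cap Q_n}z_1.\end{cases}\tag{2}$$
Here
$$\theta_n=(1-\eta_1-2\mu_n)\|(I-K)w_n\|^2+(1-\eta_2)\|(I-S)Aw_n\|^2-2\mu_n\|A^*(I-S)Aw_n\|^2,$$
$$\mu_n=\sigma_n\min\Big\{\frac{1-\eta_1}{2},\frac{(1-\eta_2)\|(I-S)Aw_n\|^2}{2\|A^*(I-S)Aw_n\|^2}\Big\},$$
and the second entry of the minimum is omitted if $(I-S)Aw_n=0$. Their theorem gives $z_n\to P_\Omega z_1$ when $\Omega\neq\emptyset$, $I-K$ and $I-S$ are demiclosed at $0$, $\{\vartheta_n\}$ is bounded and $\sigma_n\in(0,1)$. It gives no rate.

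The closest quantitative work known to us is that of Pang [9]. He proved an $O(1/n)$ bound on the objective gap of Haugazeau's method under linear regularity. He also gave an example attaining it, and one with arbitrarily slow convergence without regularity. Combettes and Pokutta [10] obtained a related bound for projections onto $\ell_p$ balls. These results do not cover the residual complexity of (2), whose two residuals can almost cancel.

In this paper, we find the exact range of $\sigma_n$ (Theorem 1) and the worst-case complexity inside the range and at its endpoint, for constant parameters with $\vartheta\ge0$ (Theorem 2). Inside the range, inertia multiplies the asymptotic worst-case cost by exactly $(1+\vartheta)^2$. We then identify the asymptotically worst split feasibility problems at the endpoint $\sigma=1$ without inertia (Theorem 3). For $A=I$, this is the exact asymptotic complexity of the classical Haugazeau method applied to $\frac12(P_C+P_Q)$; see Bauschke and Koch [11] for that method.

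Several ingredients are familiar. The number $2/(1+\|A\|^2)$ is the usual gradient step bound for the proximity function [12]. Prescribing a trajectory and then interpolating the data is standard in lower bound theory [13, 14]. Lemma 6 builds an accuracy certificate in the spirit of [15], and Example 3 uses a shooting argument of Ważewski type [16].

## 2 | PRELIMINARIES

Fix $\eta_1,\eta_2<1$ and put $\alpha=(1-\eta_1)/2$, $\beta=(1-\eta_2)/2$. Recall that $I-K$ is demiclosed at $0$ if $x_n\rightharpoonup x$ and $(I-K)x_n\to0$ imply $x\in F(K)$.

**Definition 1.** For $T>0$, the class $\mathcal P(T)$ consists of all problems (1), in arbitrary real Hilbert spaces, such that $\Omega\ne\emptyset$, $I-K$ and $I-S$ are demiclosed at $0$, and $(\alpha/\beta)\|A\|^2\le T$. We write
$$\sigma_*=\frac{2}{1+\min\{T,1\}}.$$

If $z_1\in\Omega$, the sequence $\{z_n\}_{n\geq1}$ is constant. Otherwise we translate and dilate so that $P_\Omega z_1=0$ and $p:=z_1$ has norm one. Put
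$$a(w)=\alpha(I-K)w,\qquad b(w)=\sqrt{\alpha\beta}\,(I-S)Aw,\qquad c(w)=\alpha A^*(I-S)Aw,$$
$$g=a+c,\qquad E=(\|a\|^2+\|b\|^2)^{1/2}.$$
We call $E$ the residual. For a split feasibility problem, $E(w)^2=\operatorname{dist}(w,C)^2+\operatorname{dist}(Aw,Q)^2$. The definitions give
$$\langle a,w-z\rangle\ge\|a\|^2,\qquad\langle c,w-z\rangle\ge\|b\|^2\quad(z\in\Omega),\qquad\|c\|^2\le T\|b\|^2.\tag{3}$$
Consequently $E^2\le\|g\|\|w\|$ and $\|a\pm c\|\le\sqrt{1+T}\,E$, so all these quantities are bounded on bounded sets. A subscript $n$ denotes evaluation at $w_n$. We also put
$$r_n=\|z_n-p\|,\qquad\Delta_n=w_n-z_{n+1}.$$

**Definition 2.** The stopping index $N$ of a run is the first $n$ with $E(w_n)\le\varepsilon\operatorname{dist}(z_1,\Omega)$. For constant parameters $\sigma,\vartheta$, let $N(\varepsilon)$ be its supremum over $\mathcal P(T)$ and all $z_0$ and $z_1\notin\Omega$. Let $N_{\rm SF}(\varepsilon)$ be the corresponding supremum over split feasibility problems.

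Unless stated otherwise, $O$, $o$ and $\gtrsim$ refer to $\varepsilon\to0$ and are uniform in the run and the index.

**Lemma 1.** *Let $\sigma_n>0$ and $\lambda_n=\mu_n/\alpha=\sigma_n\min\{1,\|b_n\|^2/\|c_n\|^2\}$, with $\lambda_n=\sigma_n$ if $b_n=0$. Then*
$$C_n=\{u:\langle g_n,w_n-u\rangle\ge d_n\}\supset\Omega,\qquad d_n=E_n^2-\tfrac{\lambda_n}{2}\|a_n-c_n\|^2.\tag{4}$$
*In particular, $d_n\le\langle g_n,\Delta_n\rangle$.*

*Proof.* We have $u_n=w_n-\lambda_ng_n$ and $\mu_n\theta_n=2\lambda_n[E_n^2-\lambda_n(\|a_n\|^2+\|c_n\|^2)]$. Expand the inequality defining $C_n$ and use the parallelogram law. The inclusion follows from (3). □

Thus a larger step-size only weakens the cut.

**Lemma 2.** *Let $d^*$ be the value of $d$ at a point $w$ for $\sigma=\sigma_*$.*

*(i) If $T\ge1$, then $d^*\ge\|g\|^2/(2T)$. If moreover $\|g\|\le E/3$, then $d^*\ge\|g\|^2/2$.*

*(ii) If $T<1$, then*
$$d^*=\frac{\|Ta+c\|^2}{T(1+T)}+\Big(\|b\|^2-\frac{\|c\|^2}{T}\Big).$$

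*In both cases $d^*\|w\|^2$ is at least a positive constant, depending only on $T$, times $E^4$.*

*Proof.* In (i) we have $1/T\le\lambda\le1$ and $\lambda\|c\|^2\le\|b\|^2$, so
$$d^*\ge\tfrac\lambda2\|g\|^2+(1-\lambda)\|a\|^2.$$
This gives the first claim. If $d^*<\|g\|^2/2$, then $\lambda<1$ and $\|a\|<\|g\|$. Hence $\|b\|<\|c\|<2\|g\|$ and $E<3\|g\|$.

In (ii), $\lambda=2/(1+T)$, and the identity follows by expansion. The last assertion follows from $\|g\|\|w\|\ge E^2$ in case (i) and $\|Ta+c\|\|w\|\ge TE^2$ in case (ii). □

**Lemma 3.** *We have $\bigcap_{j\le n}C_j\subset C_n\cap Q_n$ and*
$$\|z_{n+1}-z_n\|^2\le r_{n+1}^2-r_n^2,\qquad\|z_n\|^2\le1-r_n^2.\tag{5}$$
*If $|\vartheta_n|\le\vartheta$ and $\varphi\ge0$ is nonincreasing on $[0,1]$, then*
$$\sum_{n\ge2}\varphi(r_{n+1})\|\Delta_n\|^2\le(1+\vartheta)^2\int_0^1\varphi(r)\,2r\,dr.\tag{6}$$

*Proof.* The projection inequality gives $C_n\cap Q_n\subset Q_{n+1}$, and the inclusion follows by induction. The inequalities (5) express $z_{n+1}\in Q_n$ and $0\in Q_n$. Finally,
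$$\|\Delta_n\|^2\le(1+\vartheta)\big[(r_{n+1}^2-r_n^2)+\vartheta(r_n^2-r_{n-1}^2)\big],$$
and both resulting sums are bounded by the integral. □

By (6) and the Cauchy–Schwarz inequality,
$$\text{any } o(\varepsilon^{-4}) \text{ indices } n\geq 2\text{ contribute } o(\varepsilon^{-2}) \text{ to } \textstyle\sum\|\Delta_n\|.\tag{7}$$

Given $\tau\in(0,T]$, call a pair of vectors $(a,c)$ *feasible at* $w$ if $\langle a,w\rangle>\|a\|^2$ and $\langle c,w\rangle>\|c\|^2/\tau$.

**Lemma 4.** *Feasible pairs at finitely many distinct points of $\mathbb R^3$ are the values of $(a,c)$ for some problem in $\mathcal P(T)$ with $C^\infty$ mappings, $\Omega=\{0\}$ and $\|b\|^2\equiv\|c\|^2/\tau$.*

*Proof.* Each pair remains feasible on a small ball about its point. Choose these balls disjoint, and join the constant pairs to the field $w\mapsto(w,\tau w)$ by convex combinations with smooth cut-off functions. The resulting fields satisfy the nonstrict inequalities, by convexity. Their inner products with $w\neq 0$ are positive, so they vanish only at $0$. Take $A=\sqrt{\tau\beta/\alpha}\,I$ and $K=I-a/\alpha$, and define $S$ by $(I-S)Aw=c(w)/(\alpha\|A\|)$. These mappings have the required coefficients, and continuity gives demiclosedness. □

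In the next two lemmas, assume that $T\ge1$, $\sigma_n\le1$ and $\vartheta_n=0$. For $n<N$ we have $d_n>0$, so $z_n\notin C_n$. For $2\le n<N$ put $e_n=(p-z_n)/r_n$. Call $n$ *regular* if $\langle e_n,\Delta_n\rangle=0$ and $d_n\ge\|g_n\|^2/2$.

The optimality conditions for $z_{n+1}$ give
$$p-z_{n+1}=\xi_n(p-z_n)+\zeta_ng_n,\qquad\xi_n\ge0,\quad\zeta_n>0,$$
with $\xi_n\langle e_n,\Delta_n\rangle=0$ and $\langle g_n,\Delta_n\rangle=d_n$. Writing $L_n(u)=\langle p-z_n,z_n-u\rangle$, we obtain
$$L_{n+1}(u)=\xi_nL_n(u)+\zeta_n\big(\langle g_n,z_n-u\rangle-d_n\big),\tag{8}$$
$$\zeta_nd_n=\langle p-z_{n+1},\Delta_n\rangle\le r_{n+1}^2-r_n^2.\tag{9}$$

**Lemma 5.** *(i) If $n$ is not regular, then $r_{n+1}-r_n\gtrsim\varepsilon^2$.*

*(ii) If $n$ is regular and $\langle g_n,z_n-u\rangle\ge m>0$, then*
$$m^2\le2m\langle\Delta_n,z_n-u\rangle+\|\Delta_n\|^2\langle e_n,z_n-u\rangle^2.$$

*(iii) Fix $0\le s<s'\le1$ and $\kappa,H>0$, and let $J=\{2\le n<N:s\le r_n<s'\}$. Suppose that $\|u\|=O(1)$ and that all but $o(\varepsilon^{-4})$ indices in $J$ satisfy*
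$$\langle g_n,z_n-u\rangle\ge\kappa\varepsilon^2,\qquad|\langle e_n,z_n-u\rangle|\le H+o(1).$$
*Then $\varepsilon^4|J|\le H^2(s'^2-s^2)/\kappa^2+o(1)$.*

*Proof.* (i) If $d_n<\|g_n\|^2/2$, Lemma 2 gives $\|\Delta_n\|\ge\|g_n\|/(2T)\ge\varepsilon/(6T)$, and (5) applies. If $\langle e_n,\Delta_n\rangle\ne0$, then $\xi_n=0$ and $\zeta_n=r_{n+1}/\|g_n\|$. Now (9) gives $r_{n+1}-r_n\ge d_n/(2\|g_n\|)\ge\varepsilon^2/(4T)$.

(ii) Regularity gives $\|g_n-\Delta_n\|\le\|\Delta_n\|$, and $g_n$ lies in the span of the orthogonal vectors $e_n,\Delta_n$. With $x=\langle\Delta_n,z_n-u\rangle$, it follows that
$$m\le x+\big(x^2+\|\Delta_n\|^2\langle e_n,z_n-u\rangle^2\big)^{1/2}.$$
If $m\ge x$, subtract $x$ and square. If $m<x$, the claim is immediate.

(iii) Discard the exceptional indices, the $O(\varepsilon^{-2})$ irregular ones and the last index of $J$. Sum (ii), with $m=\kappa\varepsilon^2$, over the rest. There $\sum\|\Delta_n\|^2\le s'^2-s^2$. Since
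$$2\langle\Delta_n,z_n-u\rangle=\|z_n-u\|^2-\|z_{n+1}-u\|^2+\|\Delta_n\|^2,$$
these inner products sum to $O(1)$ over the interval $J$. By (7), they sum to $o(\varepsilon^{-2})$ over the retained indices. □

By (3) and $0\le L_n(0)\le r_n(1-r_n)$, part (iii) always applies with
$$u=0,\qquad\kappa=1,\qquad H=1-s.\tag{10}$$

Put $W=\lceil\varepsilon^{-17/8}\rceil$. Call $n<N$ *quiet* if $n\ge W+2$ and $r_n-r_{n-W}\le\varepsilon^{7/4}$. As $\sum_n(r_n-r_{n-W})\le W$, only $O(\varepsilon^{-31/8})$ indices $n<N$ are not quiet.

**Lemma 6.** *Fix $s>0$. If $n$ is quiet and $r_n\ge s$, there are weights $\pi_j\ge0$, $j<n$, such that, uniformly for bounded $u$,*
$$\sum_j\pi_j\langle g_j,z_j-u\rangle=L_n(u)+o(1).$$

*Proof.* In the window $n-W\le j<n$ we have $\sum\|\Delta_j\|^2\le2\varepsilon^{7/4}$, and only $O(\varepsilon^{-1/4})$ indices are irregular. Put
$$\omega_j=L_j(0)=\tfrac12(1-r_j^2-\|z_j\|^2)\in[0,\tfrac12].$$
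Every step changes $\omega_j$ by at most $2\|\Delta_j\|=O(\varepsilon^{7/8})$. By the Cauchy–Schwarz inequality, the irregular steps together change it by $O(\varepsilon^{3/4})$. If $j$ is regular and $\omega_j\le2\sqrt\varepsilon$, Lemma 5(ii) with $u=0$ and $m=\varepsilon^2$ gives
$$\omega_{j+1}-\omega_j=\langle\Delta_j,z_j\rangle-\|\Delta_j\|^2\ge\tfrac12\varepsilon^2-O(\|\Delta_j\|^2/\varepsilon).$$
Thus any $i$ consecutive steps with $\omega_j\le2\sqrt\varepsilon$ increase $\omega_j$ by at least $i\varepsilon^2/2-O(\varepsilon^{3/4})$. Hence $\omega_j$ exceeds $2\sqrt\varepsilon$ before the index $l=n-\lfloor W/2\rfloor$, and $\omega_j\ge\sqrt\varepsilon$ for $l\le j\le n$.

Put $\Pi_j=\xi_j\cdots\xi_{n-1}$, $\Pi_n=1$ and $\pi_j=\zeta_j\Pi_{j+1}$ for $l\le j<n$. Iterating (8) gives
$$L_n(u)=\Pi_lL_l(u)+\sum_{j=l}^{n-1}\pi_j\big(\langle g_j,z_j-u\rangle-d_j\big).$$
At $u=0$, (8) gives $\xi_j\omega_j\le\omega_{j+1}$. Therefore $\Pi_j\le\varepsilon^{-1/2}$, and (9) yields $\sum\pi_jd_j=O(\varepsilon^{5/4})$.

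All but $O(\varepsilon^{-1/4})$ indices in the window are regular and have $\|\Delta_j\|\le\varepsilon/2$. For these, $d_j\le2\|\Delta_j\|^2\le\varepsilon^2/2$ and $\zeta_j=\|\Delta_j\|^2/d_j\ge1/2$, so
$$\xi_j\omega_j\le\omega_{j+1}-\varepsilon^2/4\le(1-\varepsilon^2/2)\,\omega_{j+1}.$$
Consequently $\Pi_l\le\varepsilon^{-1/2}(1-\varepsilon^2/2)^{W/3}\to0$. □

## 3 | MAIN RESULTS

We prove the upper bounds here. The examples giving the lower bounds are constructed in Section 4.

**Theorem 1.** *Let $T>0$ and $\sigma_n>0$. Algorithm (2) converges strongly to $P_\Omega z_1$ for every problem in $\mathcal P(T)$, all initial points and every bounded sequence $\{\vartheta_n\}$ if and only if $\liminf_{n\to\infty}\sigma_n\le\sigma_*$.*

*Proof.* Necessity is Example 1. For sufficiency, Lemma 3 shows that $\{w_n\}$ is bounded and $\Delta_n\to0$. By Lemma 1,
$$d_n^*\le\|g_n\|\|\Delta_n\|+\tfrac12(\sigma_n-\sigma_*)_+\|a_n-c_n\|^2.$$
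The right side tends to zero along a subsequence. Lemma 2 gives $E_n\to0$ along it, so any of its weak cluster points $z$ belongs to $\Omega$. As $w_n-z_n\to0$, we get $1\le\|z-p\|\le\lim r_n$. Now (5) gives $z_n\to0$. □

This also covers sequences in $(0,1)$ that approach $0$ or $1$. They are allowed in [6], but the passage there from $\mu_n\theta_n\to0$ to vanishing residuals needs an additional argument for them.

For $0<\sigma<\sigma_*$, define
$$\Gamma=\inf\left\{\frac{1-\frac\sigma2\min\{1,\tau^{-1}\}(x-\sqrt\tau y)^2}{x+\sqrt\tau y}:\ 0<\tau\le T,\ x^2+y^2=1,\ x+\sqrt\tau y>0\right\}.\tag{11}$$
This number is nonincreasing in $\sigma$. The Cauchy–Schwarz inequality gives $1-\sigma/\sigma_*\le\Gamma\sqrt{1+T}\le1$.

**Theorem 2.** *Let $\sigma_n\equiv\sigma>0$ and $\vartheta_n\equiv\vartheta\ge0$.*

*(i) If $\sigma<\sigma_*$, then $N(\varepsilon)\sim(1+\vartheta)^2\,\Gamma^{-2}\varepsilon^{-2}$.*

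*(ii) If $T\ge1$ and $\sigma=\sigma_*=1$, then*
$$\tfrac16(1+\vartheta)^2-o(1)\le\varepsilon^4N(\varepsilon)\le\tfrac12(1+\vartheta)^2+o(1).$$
*For $\vartheta=0$, we have $N(\varepsilon)\sim\frac16\varepsilon^{-4}$.*

*(iii) If $T<1$ and $\sigma=\sigma_*$, then*
$$N(\varepsilon)\sim\frac{(1+\vartheta)^2(1-T)^2(1+T)^5}{48\,T^2}\,\varepsilon^{-6}.$$

*The lower bounds already hold for $C^\infty$ mappings on $\mathbb R^3$, with $A$ a multiple of $I$ and $z_0=z_1$.*

*Proof.* The lower bounds are Example 2. Consider a run and indices $2\le n<N$.

**Step 1.** We prove (i). Let $\tau=\|c\|^2/\|b\|^2$, or $\tau=\min\{T,1\}$ if $b=0$. Put $f=\sqrt\tau\,a-c/\sqrt\tau$. Then $(1+\tau)E^2=\|g\|^2+\|f\|^2$, and $a-c$ is a linear combination of $g$ and $f$. Replace these two vectors by the numbers $\|g\|$ and $\pm\|f\|$. This preserves $E$ and $\|g\|$, and for one choice of sign it does not decrease $\|a-c\|$.

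Hence (11) gives $d\ge\Gamma E\|g\|$. Thus $\|\Delta_n\|\ge\Gamma\varepsilon$, and (6) gives $N\le2+(1+\vartheta)^2/(\Gamma\varepsilon)^2$.

**Step 2.** We prove (ii). Since $\|\Delta_n\|\ge\|g_n\|/(2T)\gtrsim\varepsilon^2$, we have $N=O(\varepsilon^{-4})$. Call $n$ *short* if $\|\Delta_n\|\le\varepsilon^{3/2}$. By (6), all but $O(\varepsilon^{-3})$ indices are short. For these, (5) gives
$$\|w_n\|^2\le1-r_{n+1}^2+o(1).\tag{12}$$
A short index has $\|g_n\|\le E_n/3$, so Lemmas 1 and 2 give $\|g_n-\Delta_n\|\le\|\Delta_n\|$. Therefore
$$\varepsilon^2\le\langle g_n,w_n\rangle\le\langle\Delta_n,w_n\rangle+\|\Delta_n\|\|w_n\|.$$
Up to terms quadratic in the increments of $\{z_n\}$, the quantity $2\langle\Delta_n,w_n\rangle$ equals
$$\|z_n\|^2-\|z_{n+1}\|^2+\vartheta(\|z_n\|^2-\|z_{n-1}\|^2).$$
Its sum over all indices is thus $O(1)$, and by (7) its sum over the short ones is $o(\varepsilon^{-2})$. Using (12) and (6) with $\varphi=1-r^2$, we obtain
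$$N\varepsilon^2\le o(\varepsilon^{-2})+\sqrt N\,\big(\tfrac12(1+\vartheta)^2+o(1)\big)^{1/2}.$$
This is the general upper bound. For $\vartheta=0$, apply Lemma 5(iii) with (10) on each interval of a partition of $[0,1]$. Refining the partition gives
$$\limsup\varepsilon^4N\le\int_0^12r(1-r)^2\,dr=\tfrac16.$$

**Step 3.** We prove (iii). A short index has $d_n\le\|g_n\|\|\Delta_n\|=o(E_n^2)$. Both terms in Lemma 2(ii) are nonnegative, so $c_n=-Ta_n+o(E_n)$ and
$$\|b_n\|^2\sim T\|a_n\|^2,\qquad E_n^2\sim(1+T)\|a_n\|^2,\qquad\|g_n\|\sim(1-T)\|a_n\|.$$
By (3), $\|Ta_n+c_n\|\|w_n\|\ge(2T-o(1))\|a_n\|^2$. Lemmas 1 and 2 now give
$$\|\Delta_n\|\|w_n\|^2\ge(\kappa_T-o(1))\varepsilon^3,\qquad\kappa_T=\frac{4T}{(1-T)(1+T)^{5/2}}.$$
Square and sum, using (12) and (6) with $\varphi=(1-r^2)^2$. The result is $\limsup\varepsilon^6N\le(1+\vartheta)^2/(3\kappa_T^2)$. □

The quartic behavior persists for metric projections, with a different constant.

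**Theorem 3.** *Let $T\ge1$, $\sigma_n\equiv1$ and $\vartheta_n\equiv\vartheta\in[0,1)$. Put*
$$c_*=\max_{0<h<1}2h^3(1-h+h\ln h)=0.0406\ldots.$$
*Then $\liminf_{\varepsilon\to0}\varepsilon^4N_{\rm SF}(\varepsilon)\ge(1+2\vartheta)c_*$, already for two lines in $\mathbb R^2$ with $A=I$ and $z_0=z_1$. For $\vartheta=0$,*
$$N_{\rm SF}(\varepsilon)\sim c_*\varepsilon^{-4}.$$

*Proof.* The lower bound is Example 3. Let $\vartheta=0$, and take a sequence of runs with $\varepsilon\to0$ and $\varepsilon^4N\to\nu>0$. We show that $\nu\le c_*$.

**Step 1.** We construct a comparison point. Let $n$ be the last quiet index, so $N-n=o(\varepsilon^{-4})$. Along a subsequence $r_n\to\bar r$, and $\bar r>0$ by Lemma 5(iii) with (10). With the weights of Lemma 6, put
$$Z=\sum\pi_jE_j,\qquad\bar z=Z^{-1}\sum\pi_jE_jz_j,\qquad\bar E=Z^{-1}\sum\pi_jE_j^2>\varepsilon.$$
Here $Z>0$ because $L_n(p)=-r_n^2$ does not tend to zero. Also $\|\bar z-p\|\le r_n$. Lemma 6 at $u=0$ gives
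$$\varepsilon Z\le\bar r(1-\bar r)+o(1).\tag{13}$$

**Step 2.** We use convexity. The function $E$ is convex, with gradient $g/E$ where $E>0$. Hence $E(\bar z)\le\bar E$. Averaging the gradient inequalities at the points $z_j$ gives, for bounded $x$,
$$Z\,(E(x)-\bar E)\ge-L_n(x)+o(1)\ge\bar r(\bar r-\|x-p\|)+o(1).$$
Fix $h>1-\bar r$ and $0<s<s'<\bar r$. By (13), for small $\varepsilon$ every $i$ with $r_i<s'$ satisfies $E_i-\bar E\ge\varepsilon(\bar r-s')/h$. Consequently
$$\langle g_i,z_i-\bar z\rangle\ge E_i(E_i-\bar E)\ge\kappa\varepsilon^2,\qquad\kappa=\frac{(h+\bar r-s')(\bar r-s')}{h^2}.\tag{14}$$

**Step 3.** We count the indices. Let $i$ be quiet with $s\le r_i<s'$. Lemma 6 at $i$, together with (14) at the earlier indices, gives $L_i(\bar z)\ge-o(1)$. Thus
$$-o(1)\le\langle e_i,z_i-\bar z\rangle\le\|\bar z-p\|-r_i\le\bar r-s+o(1).$$
Lemma 5(iii) therefore applies with $u=\bar z$ and $H=\bar r-s$. Use it on a fine partition of $[\delta,\bar r-\delta]$. By (10), the remaining indices contribute $O(\delta)$ to $\nu$. Refining the partition and letting $\delta\to0$ gives
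$$\nu\le h^4\int_0^{\bar r}\frac{2r\,dr}{(h+\bar r-r)^2}.$$
Let $h\downarrow1-\bar r$. If $\bar r=1$, the right side tends to zero. Otherwise it tends to $2h^3(1-h+h\ln h)$ at $h=1-\bar r$, which is at most $c_*$. □

The endpoint also determines the best guarantee available under the original condition on $\sigma_n$.

**Corollary 1.** *Let $T\ge1$. Theorem 2(ii) and Theorem 3 remain true if, instead of fixing $\sigma_n\equiv1$, the suprema are also taken over all sequences $\sigma_n\in(0,1)$.*

*Proof.* In the upper bounds, $\sigma_n=1$ was used only through the lower bounds for $d_n$ in Lemma 2(i), and these hold whenever $\sigma_n\le1$. In the corresponding examples, the mappings are continuous, $\lambda_n=\sigma$, the point $0$ is interior to each $C_n$ used, and $z_n\ne p$ for $n\ge2$. Their finitely many steps therefore depend continuously on $\sigma$. The strict inequalities on the residuals persist for a constant $\sigma<1$ sufficiently close to $1$, depending on $\varepsilon$. □

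## 4 | EXAMPLES

**Example 1** (failure beyond $\sigma_*$). Suppose that $\sigma_n\ge\sigma'>\sigma_*$ for $n\ge n_0$. Let $\tau=\min\{T,1\}$ and $A=\sqrt{\tau\beta/\alpha}\,I$ on $\mathbb R^2$. Take $p=(0,1)$ and $v_\pm=(\pm\cos\phi,\sin\phi)$, where $\phi>0$ is so small that $\sigma'\cos^2\phi>\sigma_*$. For $0<\delta\le1$, define $K,S$ as in Lemma 4 from
$$a(w)=\delta\langle v_+,w\rangle v_+,\qquad c(w)=\delta\tau\langle v_-,w\rangle v_-.$$
This linear problem belongs to $\mathcal P(T)$, and $\Omega=\{0\}$. At $p$ we have
$$d\le E^2\big(1-(\sigma/\sigma_*)\cos^2\phi\big).$$
Hence $d<0$ for all $\sigma\ge\sigma'$ on a neighborhood $U$ of $p$ that does not depend on $\delta$.

Take $\vartheta_n=0$. We claim that $z_n\to p$ as $\delta\to0$, for each fixed $n$. Suppose this holds up to $n$. Since $g$ is proportional to $\delta$ and $d$ to $\delta^2$, any fixed $u$ with $\langle g(p),p-u\rangle>0$ lies in $C_1,\dots,C_n$ for small $\delta$. Then $r_{n+1}\le\|u-p\|$ by Lemma 3, and $u$ can be arbitrarily close to $p$. This proves the claim.

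For small $\delta$ we thus have $z_{n_0}\in U\setminus\{0\}$, and the algorithm never moves again.

**Example 2** (lower bounds in Theorem 2). Put $k=1,2,3$ in cases (i), (ii), (iii), respectively. In case (i), fix a triple $(\tau,x,y)$ as in (11), with quotient $\Gamma'$. Put $\tau=1$ in case (ii) and $\tau=T$ in case (iii).

**Step 1.** We prescribe the trajectory. Let $p=(1,0,0)$ and $\mathbf k=(0,0,1)$. On $[s_-,s_+]\subset(0,1)$, with $s_-$ small, choose a smooth function $h$ with $0<h(s)<1-s$ and $h(s_-)=1/2$. Define
$$q(s)=p+s(-\cos\phi(s),\sin\phi(s),0),\qquad\phi(s)=\arccos(s+h(s)).$$
Then $\|q\|^2=1-s^2-2sh$. In the three cases put, respectively,
$$\Phi=\Gamma',\qquad\Phi=1/h,\qquad\Phi=\kappa_T/\|q\|^2.$$
Choose $B>1$ and a smooth function $\chi$ such that
$$(1+\vartheta)\chi>B^{2k-1}\Phi\ \text{ on }[s_-,s_+],\qquad\chi(s_-)>B^{2k-1}\Phi(s_-).\tag{15}$$
All these data are fixed before $\varepsilon\to0$.

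Let $n_0=2$ if $\vartheta=0$ and $n_0=3$ otherwise. Starting from $s_{n_0}=s_-$, set
$$z_n=q(s_n)+\tfrac12(-1)^n\varepsilon^k\chi(s_n)\mathbf k,$$
where $s_{n+1}>s_n$ is chosen so that $\langle z_{n+1}-z_n,z_n-p\rangle=0$. Since $\langle q'(s),q(s)-p\rangle=s$, the intermediate value theorem gives a solution with
$$s_{n+1}^2-s_n^2\sim\varepsilon^{2k}\chi(s_n)^2.\tag{16}$$
We continue until the interval is exhausted.

Put $\ell_n=\|z_n-z_{n+1}\|$, $v_n=(z_n-z_{n+1})/\ell_n$ and $e_n=(p-z_n)/r_n$. The vectors $e_n,v_n$ are orthonormal, and $v_n=(-1)^n\mathbf k+O(\varepsilon^k)$. With $w_{n_0}=z_{n_0}$ and the later $w_n$ given by (2), we have
$$\langle v_n,w_n\rangle=O(\varepsilon^k),\qquad\langle e_n,w_n\rangle=h(s_n)+o(1),$$
$$\langle v_n,\Delta_n\rangle\sim(1+\vartheta)\varepsilon^k\chi(s_n),\qquad\langle e_n,\Delta_n\rangle=O(\varepsilon^{2k}).\tag{17}$$
At $n=n_0$, the factor $1+\vartheta$ is absent.

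**Step 2.** We realize these steps. Drop the index $n$. For $t$ of order $\varepsilon$, define pairs $(a,c)$ as follows.

- In case (i), take $a=txv+Dt^2e$ and $c=t\sqrt\tau yv+Dt^2e$. This pair is feasible at $w$ if the fixed constant $D$ is large.

- In case (ii), take $g=Bt^2(e+v)/h$, $a=g/2+tv/\sqrt2$ and $c=g/2-tv/\sqrt2$. Both inner products with $w$ are asymptotic to $Bt^2/2$, and both squared norms to $t^2/2$. The pair is feasible, and $d=\|g\|^2/2$.

- In case (iii), put $m=t/\sqrt{1+T}$ and determine $a,c$ from
$$a+c=(1-T)mv+B(1+T)m^2e/h,\qquad Ta+c=2BTm^2w/\|w\|^2.$$
Then $\langle a,w\rangle\sim Bm^2$ and $\|a\|^2\sim m^2$, while $\langle c,w\rangle\sim BTm^2$ and $\|c\|^2/T\sim Tm^2$. The pair is feasible, and $d$ is given by Lemma 2(ii).

In each case $g=g^vv+g^ee$, where $g^v>0$ and
$$g^e/g^v=O(1),\qquad E\sim t,\qquad d/g^v\sim B^{k-1}\Phi t^k.$$
By (15), (17) and continuity in $t$, there is a $t\ge B\varepsilon$ of order $\varepsilon$ with $\langle g,\Delta\rangle=d$. For this choice $E>\varepsilon$, and $z_{n+1}$ lies on the boundaries of both $C_n$ and $Q_n$. Moreover,
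$$p-z_{n+1}=(r_n-\ell g^e/g^v)\,e+(\ell/g^v)\,g$$
has positive coefficients. Hence $z_{n+1}=P_{C_n\cap Q_n}p$.

**Step 3.** We start the run and interpolate. Let $z_0=z_1=p$ and $z_2=z_{n_0}$. At $w_1=p$ take
$$a=c=\frac{2\tau}{1+\tau}(p-z_2).$$
This pair is feasible for small $s_-$, and it gives $P_{C_1}p=z_2$.

If $\vartheta>0$, the vectors $w_2$ and $w_2-z_2$ are linearly independent, uniformly in $\varepsilon$. At $w_2$, let $a=c$ be a fixed small vector having positive inner product with both. This pair is feasible and gives $z_2\in C_2$, so $z_3=z_2$. The residuals at these initial points stay bounded away from zero.

The points $w_n$ can be taken distinct. Indeed, for $n>n_0$ the component of $w_n-p$ orthogonal to $\mathbf k$ has length
$$s_n+\vartheta(s_n-s_{n-1})+O(\varepsilon^{4k}).$$
By (16), this exceeds $s_-$ and increases strictly with $n$. If $\vartheta>0$, we also require $\phi((1+\vartheta)s_-)\ne\phi(s_-)$, which separates $w_2$ from the later points. Lemma 4 and (16) now give a problem with
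$$N\ge(1-o(1))\,\varepsilon^{-2k}\int_{s_-}^{s_+}\frac{2s\,ds}{\chi(s)^2}.$$

Let $B\downarrow1$ and let $\chi$ approach $\Phi/(1+\vartheta)$ away from $s_-$. Next let $\Gamma'\to\Gamma$ in case (i), $h(s)\to1-s$ in case (ii), and $h(s)\to0$ in case (iii), again away from $s_-$. Finally let $[s_-,s_+]$ exhaust $(0,1)$. The integral tends to $(1+\vartheta)^2$ times $\Gamma^{-2}$, $1/6$ and $1/(3\kappa_T^2)$, respectively.

**Example 3** (lower bound in Theorem 3). Let $C,Q\subset\mathbb R^2$ be the lines through $0$ with unit normals $(\sqrt{1-\gamma/2},\pm\sqrt{\gamma/2})$, and let $A=I$, $\sigma=1$. Then
$$g(x,y)=((2-\gamma)x,\gamma y),\qquad E^2=(2-\gamma)x^2+\gamma y^2,\qquad d=\tfrac12\|g\|^2.$$
Use the coordinates $x=\gamma X$, $y=1-\gamma Y$, which preserve projections. Write $(V_n,\bar Y_n)$ for the coordinates of $w_n$, and $\bar y_n=1-\gamma\bar Y_n$. The cut $C_n$ is
$$-(2-\gamma)V_nX+\bar y_n(Y-\bar Y_n)\ge\tfrac12\bar y_n^2-\tfrac12\gamma(2-\gamma)V_n^2.\tag{18}$$
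We start at $z_0=z_1$ with coordinates $(X_1,0)$, $X_1\ge0$. Fix $h\in(0,1)$ and a small $\delta>0$. We choose a large integer $k$ and then let $\gamma\to0$.

**Step 1.** We follow the first $k$ iterates. At $\gamma=0$, projecting $z_1$ onto (18) alone gives
$$Y_{n+1}=\frac{\bar Y_n+\frac12+2V_nX_1}{1+4V_n^2},\qquad X_{n+1}=X_1-2Y_{n+1}V_n.\tag{19}$$
Suppose that $|V_n|\le k^{-3/4}$ for $n<k$. Induction gives $Y_n=O(k)$ and
$$Y_{n+1}-Y_n=\frac{1-\vartheta^n}{2(1-\vartheta)}+O(k^{-1/2}).\tag{20}$$
For $X_1>0$, it follows that $X_2=O(k^{-1/2})X_1$ and $X_3\ge(1-O(k^{-1/2}))X_1$. Since $2Y_{n+1}\ge(1-O(k^{-1/2}))n$, a second induction gives
$$X_{n+1}/X_n\le-n/2,\qquad3\le n<k.$$
Thus $|X_k|\le1$ forces $X_n,V_n=O(1/k)$ for all $n<k$, which strictly improves the assumed bound. By continuity, we can increase $X_1$ from $0$ until $|X_k|=1$, with these estimates valid throughout.

For $2\le n<k$ we then have
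$$Y_n(Y_{n+1}-Y_n)+(X_n-X_1)(X_{n+1}-X_n)>0,$$
so the projection onto $C_n$ lies in the interior of $Q_n$. The first $k$ true iterates therefore converge to (19) as $\gamma\to0$, uniformly on this interval of $X_1$.

**Step 2.** We derive the later recursion. Put $t_n=2|X_n|/y_n$. Suppose that $n\ge k$, $X_{n-1}X_n<0$, $Y_n\ge k/4$ and $y_n\ge h/2$. Suppose also that the preceding step is bounded in the new coordinates and that $t_n$ lies in a fixed compact subset of $(0,\infty)$.

The boundaries of $C_n$ and $Q_n$ meet where equality holds in (18) and
$$Y_n(Y_{n+1}-Y_n)=-(X_n-X_1)(X_{n+1}-X_n).\tag{21}$$
At this point $X_{n+1}$ is of order one, $X_nX_{n+1}<0$, and $0<Y_{n+1}-Y_n=O(1/Y_n)$. The vector $(X_{n+1}-X_1,Y_{n+1})$ lies in the cone generated by $(X_n-X_1,Y_n)$ and $(-(2-\gamma)V_n,\bar y_n)$. Hence this point is indeed $z_{n+1}$. From (18) and (20),
$$t_kt_{k+1}=\frac1{1-\vartheta^2}+O(k^{-1/2}),\qquad t_{n+1}=\frac{1+O(1/k)}{(1+\vartheta)t_n+\vartheta t_{n-1}}\quad(n>k).\tag{22}$$

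Let $t_*=(1+2\vartheta)^{-1/2}$ and $\Psi(y)=\int_y^12(1-s)s^{-2}\,ds$. As long as $t_n=t_*+O(\delta)$, equation (21) shows that $\Psi(y_n)$ increases by $(1+O(\delta))\gamma^2t_*^2$ at each step. Under this condition, $y_n\ge h$ for
$$n\le N_0:=(1-O(\delta))(1+2\vartheta)\Psi(h)\gamma^{-2}.\tag{23}$$

**Step 3.** We keep $t_n$ near $t_*$ when $\vartheta>0$. Choose $X_1$ so that $t_k=1$, and put $\psi_n=\ln(t_n/t_*)$. Without its error term, the recursion in (22) reads
$$e^{-\psi_{n+1}}=\frac{(1+\vartheta)e^{\psi_n}+\vartheta e^{\psi_{n-1}}}{1+2\vartheta}.$$
Thus $-\psi_{n+1}$ lies between $\psi_{n-1}$ and $\psi_n$, strictly unless these coincide. It follows that $\max\{|\psi_{n-1}|,|\psi_n|\}$ never increases, and decreases strictly within three steps unless it is zero.

The decrease is uniform on compact sets excluding zero. For large $k$, the perturbed recursion therefore reaches $|\psi_n|\le\delta$ in a bounded number of further steps and stays there up to $N_0$.

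**Step 4.** We do the same for $\vartheta=0$ by choosing $X_1$. Substitute (21) into (18), and use $X_1=O(1/k)$ and $\gamma\le1/Y_n$. This gives
$$|X_nX_{n+1}|=G(Y_n)-\rho(Y_n)X_n^2+O\big(1/(kY_n)\big),$$
where, with $y=1-\gamma Y$,
$$G(Y)=\frac{y^2}{2(2-2\gamma+1/Y)},\qquad\rho(Y)=\frac{1/Y-\gamma^2/2}{2-2\gamma+1/Y}=\frac{1+O(1/k)}{2Y}.$$
The function $X_*=(G/(1+\rho))^{1/2}$ equals $(1+O(1/k))y/2$, and its logarithmic derivative with respect to $Y$ is $O(1/k)$. Hence $\psi_n=\ln(|X_n|/X_*(Y_n))$ satisfies
$$\psi_{n+1}=-\psi_n+\frac{1-e^{2\psi_n}+O(1/k)}{2Y_n}\qquad(|\psi_n|\le\delta).$$
For large $k$, $\psi_n=\delta$ implies $\psi_{n+1}<-\delta$, and $\psi_n=-\delta$ implies $\psi_{n+1}>\delta$.

By Step 1, $\psi_k$ maps some closed interval of values of $X_1$ onto $[-\delta,\delta]$. By continuity, whenever $\psi_n$ does so, $\psi_{n+1}$ does so on a subinterval. Continuing up to $N_0$ gives the required initial point.

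**Step 5.** We choose the angle. Take $\gamma=(1+\delta)\varepsilon^2/h^2$. For $n\le N_0$ we have $\bar y_n\ge h-O(\gamma)$, while $\|z_1\|=1+O(\gamma^2)$. Thus $E(w_n)>\varepsilon\|z_1\|$ for small $\varepsilon$. By (23),
$$\liminf_{\varepsilon\to0}\varepsilon^4N_{\rm SF}(\varepsilon)\ge(1-O(\delta))(1+2\vartheta)h^4\Psi(h).$$
Since $h^4\Psi(h)=2h^3(1-h+h\ln h)$, letting $\delta\to0$ and maximizing over $h$ completes the proof of Theorem 3.

*Remark 1.*

(i) The experiments in [6] use $\sigma=\vartheta=1/2$. By Theorem 2(i), this inertia multiplies the asymptotic worst-case iteration count by $9/4$. This does not exclude acceleration on particular problems.

(ii) The problems in Examples 2 and 3 depend on $\varepsilon$. No uniform Lipschitz bound is claimed in Example 2.

(iii) We have not determined the exact quartic constants for $\vartheta>0$, the complexity for negative inertia, or the endpoint order for metric projections when $T<1$.

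## 5 | CONCLUSION

The step-size condition for algorithm (2) can be weakened to $\liminf\sigma_n\le2/(1+\min\{T,1\})$, and no further. At the endpoint, the worst-case complexity jumps from $\varepsilon^{-2}$ to $\varepsilon^{-4}$ or $\varepsilon^{-6}$, according as $T\ge1$ or $T<1$. For $T\ge1$ and constant nonnegative inertia, the quartic order is also the best guarantee that is uniform over the original range $\sigma_n\in(0,1)$. In that setting without inertia, two lines in the plane attain the worst case among all split feasibility problems, including its leading constant.
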